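# A repeated unknown game revisited: Exp3-IX reaches a pure offloading equilibrium in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clients of a vehicular fog system must choose where to offload their tasks while seeing only their own delays. Cho and Xiao let every client run exponential weights with implicit exploration (Exp3-IX). Under a contraction condition, they state that play converges to an equilibrium with a fixed approximation margin. This work proves a global finite-time theorem for the same algorithm. Suppose that the delay is a client-specific transmission term plus a client-weighted congestion term, and that there are no ties. Then play converges almost surely to an exact pure Nash equilibrium, with no contraction condition, unequal learning rates and asynchronous local clocks. The settling time is polynomial in the numbers of clients and fog nodes, the inverse cost gap and the remaining model parameters. With the customary square-root tuning, the subsequent distance to equilibrium is of order $\tau^{-1/2}\log\tau$, which is sharp up to the logarithm. For arbitrary increasing client-specific delays, we prove that pure equilibria are the only possible limits. We also give an asynchronous game in which play almost surely has no limit, so some structural assumption is necessary.

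## I. Introduction

In vehicular fog computing, a client sends its tasks to nearby vehicular fog nodes (VFNs). The delay depends on the radio link and on how many other clients use the same node. Collecting this information centrally is expensive, so it is attractive to let each client learn from its own delays. An operator then needs to know whether the clients settle, where they settle, and how long this takes.

Cho and Xiao [1] model this situation as a repeated unknown game played by Exp3-IX learners [2], [3]. Their main result [1, Prop. 1] states almost sure convergence to an equilibrium with margin $\xi=\max_n\log|\mathcal K_n|/\zeta_n$, where $\mathcal K_n$ is the candidate set and $\zeta_n$ the demand weight of client $n$. The existence of the limit rests on the condition $2\theta\max_n\zeta_n<1$, where $\theta$ bounds the effect of one client on another's cost. No bound is given on the time needed to approach an equilibrium.

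Such a bound faces two obstacles. Exponential weights can be very slow to return to an action that it has abandoned, and it can linger near mixed equilibria. We show that *the bandit estimator itself removes both obstacles*: implicit exploration limits how far an action falls behind, and feedback noise drives play away from mixed equilibria. Our contributions are as follows.

- For separable delays, the unmodified algorithm settles on one pure Nash equilibrium after polynomially many frames (Proposition 1, the main result). Neither contraction nor square-summable step sizes are needed.
- The convergence rate is sharp up to a logarithm when exploration is proportional to the learning rate. The quasi-exponential rate stated in [1, Prop. 2] cannot hold (Proposition 2).
- The polynomial bound extends to two-player weighted potential games without ties. Almost sure convergence extends to almost every weighted potential game (Corollary 1).
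- For arbitrary strictly increasing client-specific delays, every limit is almost surely a pure equilibrium (Proposition 3). With asynchronous clients a limit may fail to exist, however small $\theta$ is (Proposition 4).

Section II reviews earlier work, and Sections III and IV fix the model and the algorithm. Section V contains the analysis, Section VI the counterexample, and Section VII the conclusion. Longer proofs are collected in the Appendix.

## II. Background and related work

### A. Background: games and dynamics

*1) Games.* There are $N$ clients and $K$ VFNs. Client $n$ chooses from $\mathcal K_n$ and has cost $l_n(a)\in[0,1]$ at the pure profile $a$. For a mixed profile $x$, let $l_{nk}(x)$ be its expected cost from choosing $k$, and let $l_n(x)=[l_{nk}(x)]_k$. The distance from $x$ to a pure profile $a$ is measured by
$$q_a(x)=\sum_n(1-x_{na_n}).$$

**Definition 1.** A profile is a *$\xi$-equilibrium* if no client can lower its expected cost by more than $\xi$ by deviating. It is a *Nash equilibrium* (NE) if this holds with $\xi=0$.

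A weighted potential is a function $\Phi$ whose change under any deviation of client $n$ is a fixed positive multiple of the change in $l_n$ [4], [5]. We extend $\Phi$ multilinearly to mixed profiles.

*2) Dynamics.* The replicator field with speeds $v_n>0$ is
$$f_n(x)=-v_nH(x_n)l_n(x),\qquad H(x_n)=\operatorname{diag}(x_n)-x_nx_n^\top .$$
It takes values in $\mathcal Z=\{z:\sum_kz_{nk}=0\text{ for all }n\}$. We also use
$$S_x(\psi)=\sum_n\sum_{k<j}x_{nk}x_{nj}(\psi_{nk}-\psi_{nj})^2,\qquad V(x)=S_x(l(x)).$$
Thus $V$ is the sum of the clients' cost variances over their own actions, and it vanishes exactly where $f$ does.

### B. Related work

Kleinberg, Piliouras and Tardos [6] showed that multiplicative updates with full-information feedback select pure equilibria in almost all congestion games. The closest bandit result is due to Cohen, Héliou and Mertikopoulos [7]. They prove almost sure convergence in generic potential games, using explicit exploration and square-summable steps, without a global time bound. Giannou et al. [8] characterize locally stable equilibria as the strict ones. Cauvin et al. [9] show that a continuous-time noisy model can converge only to pure equilibria.

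Polynomial bounds are known for specially designed Frank–Wolfe and gradient methods [10]–[13]. They concern approximate mixed equilibria, on average over time or at the best iterate. Michou, Kontalexi and Fotakis [14] recently obtained a last-iterate rate for the symmetric mixed equilibrium of symmetric games, when players observe the loads. In the other direction, Anagnostides et al. [15] proved that full-information exponential weights can need exponential time in two-player potential games.

| Work | Rule and feedback | Target | Guarantee |
|---|---|---|---|
| [1] | Exp3-IX, bandit | fixed margin $\xi$ | asymptotic, under contraction |
| [7] | explicit exploration, bandit | NE | asymptotic |
| [10]–[13] | tailored, (semi-)bandit | approximate mixed NE | polynomial, average or best iterate |
| [14] | tailored, observed loads | symmetric mixed NE | expected gap $O(\tau^{-1/3})$ |
| **This work** | Exp3-IX, bandit | exact pure NE | gap $\tilde O(\tau^{-1/2})$ at all frames after a polynomial time |

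The works [10]–[14] allow more general strategy spaces or ties. To our knowledge, Proposition 1 is the first global polynomial last-iterate bound for bandit exponential weights in congestion games.

Our proofs use several known ideas. That noise prevents convergence to unstable points goes back to Pemantle [16]. Comparing two runs near a saddle follows Jin et al. [17], and we measure their separation with an indefinite quadratic form in the manner of Chetaev. The trace argument for Proposition 3 adapts one from [6]. Potentials for congestion games with player-specific constants appear in [18].

## III. System model and problem formulation

### A. System model

The set $A_\tau$ of clients that have a task in frame $\tau$ is drawn from a fixed law, independently of the past and of the current choices. Activity may be correlated across clients. Let $\pi_n=\Pr(n\in A_\tau)>0$. Candidate sets are fixed.

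An active client $n$ that chooses $k$ observes only a cost $X_n\in[0,1]$. Given the past, the active set and all choices, this cost has mean $d_{nk}(N_k)$, where $N_k$ is the number of active clients at $k$. The stage game is
$$l_n(a)=\mathbb E[d_{na_n}(N_{a_n})\mid n\in A_\tau].$$
We use four assumptions.

- **A1 (Congestion).** Each $d_{nk}:\{1,\dots,N\}\to[0,1]$ is nondecreasing.
- **A2 (No ties).** Every unilateral deviation from a pure profile changes the deviator's cost by at least $\Delta\in(0,1]$.
- **A3 (Noise).** Given the past, the active set and all choices, the covariance matrix of the observed costs is at least $s^2I$, where $s>0$.
- **A4 (Separable delays).** $d_{nk}(j)=d^0_{nk}+w_ng_k(j)$ with $w_n>0$.

Absence of ties is also assumed in [1, Sec. IV-A]. Clients can always enforce A3 by averaging each observation with a private fair coin, which changes no equilibrium. A4 is the delay formula [1, Eq. (1)] when a VFN gives its clients equal CPU shares. In that case $d^0_{nk}$ is the transmission delay per bit, $w_n$ the number of cycles per bit, and $1/g_k(j)$ the frequency granted to each of $j$ clients. Without A4 there need not be a potential [19].

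### B. Problem formulation

Given $\delta\in(0,1/2]$, we seek a time $T_*$ after which, with probability $1-\delta$, *every* strategy profile is close to one fixed pure NE.

## IV. Learning-based offloading strategy

We analyze Algorithm 1 of [1] with constant demand weights, as is done there. Client $n$ keeps weighted scores $y_{nk}$, initially zero. Its local clock $\vartheta_n$ is one plus the number of earlier frames in which it was active. When active, it draws $k$ from $p_n$ and updates only that score:
$$p_{nk}=\frac{e^{-y_{nk}}}{\sum_je^{-y_{nj}}},\qquad y_{nk}\leftarrow y_{nk}+\frac{\zeta_n\eta_n(\vartheta_n)X_n}{p_{nk}+\gamma_n(\vartheta_n)}. \tag{1}$$
The learning and implicit exploration rates satisfy
$$\eta_n(i)=\bar\eta_ni^{-\alpha},\qquad M^{-1}i^{-b}\le\gamma_n(i)\le Mi^{-\alpha},\qquad 0<\alpha\le b<\min\{1,2\alpha\}. \tag{2}$$
Here $M\ge2$ is also an upper bound on
$$N,\ K,\ \Delta^{-1},\ s^{-1},\ \pi_n^{-1},\ \zeta_n^{\pm1},\ \bar\eta_n^{\pm1},\ w_n^{\pm1}.$$
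No client needs to know $M$. The customary tuning [3] is $\alpha=b=1/2$ with $\gamma_n=\eta_n/2$. The speeds in $f$ are $v_n=\zeta_n\bar\eta_n\pi_n^{1-\alpha}$.

## V. Convergence analysis

We write $A\lesssim B$ if $A\le M^cB$, and $A=O(B)$ if $|A|\lesssim B$. Exponents $c$ depend only on $\alpha$ and $b$ and may change from line to line. The norm $|\cdot|$ is Euclidean, $\mathbb E_\tau$ conditions on the history before frame $\tau$, and $\mathrm dY=Y(\tau+1)-Y(\tau)$. Put
$$h=h_\tau=\tau^{-\alpha},\qquad \Lambda_\tau=\log(8NK\tau^2/\delta),\qquad r=\Delta/8,\qquad \nu_\tau=\mathrm dp-\mathbb E_\tau\mathrm dp .$$
A frame is *late* if $\tau\ge(M\log(2/\delta))^{c_0}$. The exponent $c_0$ is chosen last. It is large enough to meet the finitely many conditions of the form $(M\Lambda_\tau)^c\le\tau^{\varepsilon}$, with $\varepsilon=\varepsilon(\alpha,b)>0$, that arise below.

### A. Convergence to an exact equilibrium

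The lemmas concern a *regularized* process, used only in the analysis. It differs from (1) in two ways:

- If $|\vartheta_n-\pi_n\tau|>2\sqrt{\tau\Lambda_\tau}$, the rates are evaluated at $\lceil\pi_n\tau\rceil$.
- If the drawn action has probability below $e^{-\Lambda_\tau}$, the update is skipped.

**Lemma 1 (One step).** *With probability at least $1-\delta/2$, the regularized process coincides with (1) forever. Under A3, at late frames:*

1. *$\mathbb E_\tau\mathrm dp_n=\chi_nhf_n(p)+O(h^2)$, where $\chi_n$ is determined by the history and $|\chi_n-1|\lesssim\sqrt{\Lambda_\tau/\tau}$.*
2. *$|\mathrm dp|\lesssim h$ and $\mathbb E_\tau(\mathrm dp_{nk})^2\lesssim h^2p_{nk}$.*
3. *$\mathbb E_\tau\langle\psi,\nu_\tau\rangle^2\ge M^{-c}h^2S_p(\psi)-M^ch^3|\psi|^2$ for every $\psi$.*
4. *$y_{nk}-\min_jy_{nj}\lesssim\Lambda_\tau\tau^{b-\alpha}$.*

*Proof.* See Appendix A.

Part 4 is where implicit exploration helps. With full information, a score deficit can grow like $\tau^{1-\alpha}$, and undoing it takes time comparable to the whole past. Here it takes about $\tau^b$ frames.

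**Lemma 2 (Descent).** *Under A3 and A4 there is a weighted potential with $0\le\Phi\le M^2$ such that, at late frames,*
$$\mathbb E_\tau\,\mathrm d\Phi(p)\le-M^{-c}hV(p)+M^ch^2 .$$

*Proof.* See Appendix B.

Progress can therefore stall only where $V$ is small. Away from pure profiles, such points exhibit a substantial interaction between two clients.

**Lemma 3 (Interaction).** *Under A1 and A2 there is $\sigma\gtrsim1$ with the following property. Suppose that $q_a(x)>r/2$ for all pure $a$ and that $V(x)\le\sigma$. Then there are clients $n\ne u$ and actions $k\ne k'$ of $n$ and $i\ne j$ of $u$, each with probability at least $\sigma$, such that $G=l_{nk}-l_{nk'}$ satisfies*
$$|G(i,x_{-u})-G(j,x_{-u})|\ge\sigma .$$

*Proof.* See Appendix C.

**Definition 2.** A profile $x$ is *$\kappa$-repelling* if there are $\mu\in[\kappa,1/\kappa]$ and a symmetric bilinear form $Q$ on $\mathcal Z$, with $|Q(z,z')|\le|z||z'|$, such that
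$$Q(p-p',f(p)-f(p'))\ge\mu Q(p-p')+\kappa|p-p'|^2, \tag{3}$$
$$\mathbb E_\tau Q(\nu_\tau)\ge\kappa h_\tau^2. \tag{4}$$
Here $Q(z)=Q(z,z)$. Both inequalities are required whenever $p$, $p'$ and $p(\tau)$ are profiles within distance $\kappa$ of $x$ and $\tau$ is late.

**Lemma 4 (Escape).** *Let $x$ be $\kappa$-repelling with $\kappa\gtrsim1$, let $t$ be late, and let $|p(t)-x|\le\kappa/2$. With conditional probability $\gtrsim1/\log t$, the process leaves the $\kappa$-ball around $x$ within $\lceil4\kappa^{-1}t^\alpha\log t\rceil$ frames.*

*Proof.* See Appendix D.

**Lemma 5 (Mixed profiles repel).** *Under A1–A4 there are $V_0,\kappa\gtrsim1$ such that every $x$ with $V(x)\le V_0$ and $\min_aq_a(x)>r/2$ is $\kappa$-repelling.*

*Proof.* See Appendix E.

This bound is uniform up to the boundary of the strategy space and does not require isolated equilibria. Let $\mathcal B$ be the set of profiles $x$ with $q_a(x)\le r/2$ for some pure NE $a$. The next two lemmas show that play makes progress outside $\mathcal B$ and is captured inside it.

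**Lemma 6 (Progress).** *Under A1–A4, for late $T$ there is an integer $W\lesssim\Lambda_TT^b$ such that, whenever $t\in[T,2T]$ and $p(t)\notin\mathcal B$,*
$$\mathbb E_t\sum_{\tau=t}^{t+W-1}h_\tau V(p(\tau))\gtrsim\frac1{\log^2T}.$$

*Proof.* See Appendix F.

**Lemma 7 (Capture).** *Assume A2 and A3. Let $a$ be a pure NE, let $t$ be late, and let $q_a(p(t))\le r/2$. With conditional probability at least $1-\delta/4$, we have $q_a(p(\tau))\le r$ for all $\tau\ge t$, and $q_a(p(\tau))\lesssim h_\tau\Lambda_\tau$ for all $\tau\ge(Mt)^c$.*

*Proof.* See Appendix G.

**Proposition 1 (Main result: a pure NE in polynomial time).** *Assume A1–A4, and let all clients follow (1)–(2). There is $c=c(\alpha,b)$ such that, for every $\delta\in(0,1/2]$, with probability at least $1-\delta$ there is a pure NE $a$ with*
$$q_a(p(\tau))\le M^c\,\frac{\log(\tau/\delta)}{\tau^{\alpha}}\qquad\text{for all }\tau\ge T_*:=\big(M\log(2/\delta)\big)^c. \tag{5}$$
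*On this event, $p(\tau)$ is a $\xi$-equilibrium with $\xi$ equal to the bound in (5). In particular, $p(\tau)$ converges almost surely to a strict pure NE.*

*For a given $\delta$, (5) also holds if an adaptive adversary shifts each conditional mean cost by at most $1/T_*$ in every frame, while preserving A3.*

*Proof.* See Appendix H.

**Remark 1 (Random links).** Suppose that all clients are always active and that the $d^0_{nk}$ are independent with densities at most $\phi$. There are at most $N^3K^2/2$ differences $d_{nk}(j)-d_{nk'}(j')$ with $k<k'$. By a union bound, A2 holds with $\Delta=\delta/(\phi N^3K^2)$ except with probability $\delta$. Thus $\Delta^{-1}$ is typically polynomial as well.

**Proposition 2 (Sharp rate).** *Assume A3. Almost surely on the event that $p(\tau)$ converges to a pure profile $a$, every $k\in\mathcal K_n\setminus\{a_n\}$ satisfies $\sum_\tau p_{nk}(\tau)=\infty$. If $b=\alpha$, then also $\limsup_\tau\tau^\alpha p_{nk}(\tau)>0$.*

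*Proof.* See Appendix I.

**Remark 2.** For the schedules (2), the bound in [1, Prop. 2] would make $p_{nk}(\tau)$ summable. It therefore fails even for one client with two VFNs.

**Corollary 1 (Other potential games).** *Let always-active players follow (1)–(2) in a finite weighted potential game, with feedback satisfying A3. For two players without ties, Proposition 1 holds as stated. For any number of players and Lebesgue-almost every potential, it holds with a finite game-dependent $M$.*

*Proof.* See Appendix J.

Without separability, the escape lemma still identifies all possible limits.

**Proposition 3 (General delays).** *Assume A2 and A3, and let every $d_{nk}$ be strictly increasing. Almost surely, $p(\tau)$ either converges to a pure NE or has no limit.*

*Proof.* See Appendix K.

### B. Efficiency

Let $C(x)$ be the expectation of $\sum_n\pi_nl_n(a)$ under $x$, and let $C^*=\min_xC(x)$. The price of total anarchy is
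$$\mathrm{PoTA}(T)=\frac1{TC^*}\sum_{\tau\le T}C(p(\tau)).$$
The bound in [1, Prop. 4] uses the robust price of anarchy, which must also cover mixed and correlated equilibria. We can replace it by the worst ratio $\mathrm{PoA}_{\rm pure}$ over pure equilibria, which is never larger.

**Corollary 2.** *Under A1–A4, with probability at least $1-\delta$, for all $T$,*
$$\mathrm{PoTA}(T)\le\mathrm{PoA}_{\rm pure}+O\big(T_*/T+T^{-\alpha}\log(T/\delta)\big).$$

*Proof.* We have $|C(x)-C(a)|\le Nq_a(x)$. A variable in $[0,1]$ has mean at least its variance, so A3 gives $C^*\gtrsim1$. Now sum (5). ∎

## VI. Illustration: an offloading game without a limit

The following example shows that A4 cannot simply be dropped.

**Proposition 4.** *For every $\theta\in(0,1/4]$ there is a game with five clients and two VFNs that satisfies A1–A3, has congestion increments at most $2\theta$, and has the following property. For every schedule (2), $p(\tau)$ almost surely does not converge.*

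*Proof.* Clients 4 and 5 can reach only VFN 1, at mean cost $1/2$. The active set is uniform on $\{1,2\}$, $\{2,3,4\}$ and $\{1,3,4,5\}$. For $n=1,2,3$ put
$$d_{n1}(j)=\tfrac12+\theta\,\mathbf 1\{j>n\},\qquad d_{12}=\tfrac12+\tfrac{3\theta}4,\qquad d_{22}=d_{32}=\tfrac12+\tfrac\theta4 .$$
Let $I_n$ indicate that client $n$ chooses VFN 1. Averaging over the two active sets that contain $n$ gives
$$l_{n1}-l_{n2}=\tfrac\theta4(2I_{n+1}-1),$$
with indices cyclic in $\{1,2,3\}$. A pure NE would need $I_n=1-I_{n+1}$ around a cycle of length three, which is impossible.

Now add $\varepsilon j$ to every $d_{nk}(j)$, and with probability $\varepsilon$ replace the active set by a uniformly random subset. For small $\varepsilon$, all the strict preferences above persist and the delays are strictly increasing. Take conditionally independent Bernoulli observations. Proposition 3 applies, and there is no pure NE. ∎

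**Remark 3.** The activity process here is an irreducible chain on the subsets of clients, and $\theta$ can be arbitrarily small. The choice $\alpha=b=2/3$ meets the summability conditions of [1]. Hence [1, Prop. 1], as extended to asynchronous clients in [1, Sec. V-A], does not hold for general client-specific delays.

## VII. Conclusion

For separable delays without ties, independent Exp3-IX clients find an exact pure equilibrium in polynomial time and stay near it, however strong the congestion is. For general increasing delays, pure equilibria are the only possible limits, but convergence can fail.

The analysis assumes fixed candidate sets, activity that is independent over time, and a common exponent $\alpha$. The exponent $c$ is large and has not been optimized. We do not settle whether convergence holds for all nonseparable delays when every client is always active.

## Appendix

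### A. Proof of Lemma 1

By Hoeffding's inequality, some clock is replaced at frame $\tau$ with probability at most $2Ne^{-2\Lambda_\tau}$. Some update is skipped with probability at most $NKe^{-\Lambda_\tau}$. The total is at most $\delta/(4\tau^2)$, and its sum over $\tau$ is below $\delta/2$.

Let $\vartheta$ be the clock value used by client $n$. Put $\tilde\eta=\zeta_n\eta_n(\vartheta)$, $\gamma=\gamma_n(\vartheta)$ and $\chi_n=(\pi_n\tau/\vartheta)^\alpha$. At late frames $\chi_n$ satisfies the stated bound, $\pi_n\tilde\eta=v_n\chi_nh$, and $\gamma\lesssim h$.

Suppose that $n$ is active, draws $k$, and raises its score by $z\ge0$. Then $p_{nk}z\le\tilde\eta$. With $u=p_{nk}(1-e^{-z})$ and the unit vector $e_k$,
$$\mathrm dp_n=-m(e_k-p_n),\qquad m=\frac u{1-u}\in[0,2\tilde\eta].$$
This gives part 2. Moreover,
$$|m-u|\le2\tilde\eta^2,\qquad|u-p_{nk}z|\le\frac{\tilde\eta^2}{2p_{nk}},\qquad|p_{nk}z-\tilde\eta X_n|\le\frac{\tilde\eta(\gamma+e^{-\Lambda_\tau})}{p_{nk}},$$
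where the last bound also covers a skipped update. So $|m-\tilde\eta X_n|\lesssim\min\{h,h^2/p_{nk}\}$.

Since $k$ is drawn with probability $p_{nk}$, replacing $m$ by $\tilde\eta X_n$ causes an error with first absolute moment $O(h^2)$ and second moment $O(h^3)$. After this replacement, the mean increment is $-\pi_n\tilde\eta H(p_n)l_n(p)$. This gives part 1.

For part 3, make the same replacement and condition on the active set and the draws. By A3, the variance of $\langle\psi,\mathrm dp\rangle$ is then at least
$$s^2\sum_n\pi_n\tilde\eta_n^2\operatorname{Var}_{k\sim p_n}(\psi_{nk})\gtrsim h^2S_p(\psi).$$
Restore the error using $\operatorname{Var}(Y+Y')\ge\frac12\operatorname{Var}Y-\operatorname{Var}Y'$.

Finally, scores never decrease, so $y_{nk}-\min_jy_{nj}$ grows only when $k$ is updated. Just before any such update up to frame $\tau$, this difference is at most $-\log p_{nk}\le\Lambda_\tau$. The update adds at most $\zeta_n\eta_n/\gamma_n\le M^3\tau^{b-\alpha}$. This gives part 4. ∎

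### B. Proof of Lemma 2

Average Rosenthal's potential over the active set:
$$\Phi(a)=\mathbb E\Big[\sum_{n\in A_\tau}\frac{d^0_{na_n}}{w_n}+\sum_k\sum_{j=1}^{N_k}g_k(j)\Big].$$
Then
$$\Phi(k,a_{-n})-\Phi(k',a_{-n})=\frac{\pi_n}{w_n}\big(l_{nk}(a)-l_{nk'}(a)\big). \tag{6}$$
After subtracting a constant, $0\le\Phi\le M^2$. The derivatives of its multilinear extension of order at most three are therefore $O(1)$. By (6),
$$\langle\nabla_n\Phi,f_n\rangle=-\frac{\pi_nv_n}{w_n}\operatorname{Var}_{k\sim p_n}(l_{nk}).$$
Taylor's formula and parts 1 and 2 of Lemma 1 finish the proof. ∎

### C. Proof of Lemma 3

Apply the hypothesis to the profile of most likely actions. Some client $n$ then has two actions $k,k'$ with probabilities at least $\varepsilon=r/(2NK)$. Set $\sigma=\varepsilon^2\Delta^2/4$.

We have $|G(x)|\le\sqrt{V(x)}/\varepsilon\le\Delta/2$, whereas $|G(a)|\ge\Delta$ at every pure profile. For $a\sim x$, the Efron–Stein inequality gives
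$$\tfrac34\Delta^2\le\operatorname{Var}G(a)\le\sum_{u\ne n}\sum_{i<j}x_{ui}x_{uj}\,\mathbb E D_{uij}^2,\qquad D_{uij}=G(i,a_{-u})-G(j,a_{-u}).$$

Rank the actions of $u$ with $k'$ lowest, $k$ highest, and all others tied in between. By A1, $G$ depends on $u$'s action only through this rank and is nondecreasing in it. Hence $D_{uij}$ is either always nonnegative or always nonpositive. Since $|D_{uij}|\le2$, we get $\mathbb ED_{uij}^2\le2|\mathbb ED_{uij}|$.

Some triple therefore has $x_{ui}x_{uj}|\mathbb ED_{uij}|\ge\Delta^2/(2NK^2)$. Each of these three factors is at least $\Delta^2/(4NK^2)\ge\sigma$. ∎

### D. Proof of Lemma 4

Run two conditionally independent continuations $p,p'$ of the history before frame $t$. Put $z=p-p'$, so that $z(t)=0$. Stop when either copy leaves the ball or the stated number of frames has passed. This number is at most $t$, so $h_t/2\le h_\tau\le h_t$ throughout.

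i) *Drift.* Before stopping, Lemma 1 gives
$$\mathrm dz=h(f(p)-f(p'))+\epsilon+\nu-\nu',\qquad|\epsilon|^2\lesssim h^2(h^2+\Lambda_\tau/\tau),$$
where $\epsilon$ is determined by the two histories. Expand $Q(z+\mathrm dz)$ and apply (3) and (4). The cross term between $\nu$ and $\nu'$ has mean zero. The remaining terms are controlled by
$$2|z||\epsilon|\le\tfrac{\kappa h}2|z|^2+\tfrac2{\kappa h}|\epsilon|^2,\qquad|Q(\mathbb E_\tau\mathrm dz)|\lesssim h^2|z|^2+|\epsilon|^2 .$$
Since $\alpha<1$, at late frames we obtain
$$\mathbb E_\tau Q(z+\mathrm dz)\ge(1+2\mu h)Q(z)+\kappa h(|z|^2+h).$$

ii) *Discounting.* Put $R_\tau=\prod_{j=t}^{\tau-1}(1+2\mu h_j)^{-1}$ and $Z_\tau=R_\tau Q(z(\tau))/h_t$. Then
$$\mathbb E_\tau\mathrm dZ\ge\tfrac\kappa2R_{\tau+1}(|z|^2+h).$$
Also $|Q(z+\mathrm dz)-(1+2\mu h)Q(z)|\lesssim h(|z|+h)$, so $(\mathrm dZ)^2\lesssim R_{\tau+1}(|z|^2+h)$. Hence $\mathbb E_\tau(\mathrm dZ)^2\le B\,\mathbb E_\tau\mathrm dZ$ for a constant $1\le B\lesssim1$.

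iii) *Concave transform.* Let $\varphi(u)=B\log(1+u/B)$ for $u\ge0$, and $\varphi(u)=u$ for $u<0$. Then $|\varphi'(u')/\varphi'(u)-1|\le|u-u'|/B$, which implies
$$\varphi(u+d)\ge\varphi(u)+\varphi'(u)\big(d-d^2/(2B)\big)\quad\text{for all real }u,d.$$
Since $Z\le|z|^2/h$, we have $\varphi'(Z)\ge h/(|z|^2+h)$. Therefore
$$\mathbb E_\tau\mathrm d\varphi(Z)\ge\tfrac12\varphi'(Z)\,\mathbb E_\tau\mathrm dZ\ge\tfrac\kappa4R_{\tau+1}h_\tau .$$

iv) *Conclusion.* Steps are $O(h)$. Thus for an initial period of length $\gtrsim1/h_t$, neither copy can exit and $R\ge1/2$. It follows that $\mathbb E_t\varphi(Z_{\rm stop})\gtrsim1$.

On the other hand, $\varphi(Z_{\rm stop})\lesssim\log t$ always. If neither copy exits, then $\log(1+2\mu h)\ge\kappa h$ gives $R_{\rm stop}\le t^{-2}$, so $\varphi(Z_{\rm stop})\lesssim1/t$. Some copy therefore exits with probability $\gtrsim1/\log t$. The copies have the same law, so each exits within the stated time with at least half that probability. ∎

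### E. Proof of Lemma 5

Take $n,u,k,k',i,j$ from Lemma 3. We choose $V_0\le\sigma$ and $\beta\le\sigma/2$ to be small inverse powers of $M$. Until the last paragraph of the proof, implied constants do not depend on $\beta$.

i) *A symmetric Jacobian.* Let $\bar x_n=(1-\beta)x_n+\beta\mathbf 1/|\mathcal K_n|$ and $\omega_n=v_nw_n/\pi_n$. Give $\mathcal Z$ the weighted Shahshahani inner product
$$\langle z,z'\rangle_*=\sum_{m,\ell}\frac{z_{m\ell}z'_{m\ell}}{\omega_m\bar x_{m\ell}},\qquad\text{so that}\quad|z|\lesssim|z|_*\lesssim\beta^{-1/2}|z|.$$
Let $J=Df(\bar x)$ and $\tilde l_{m\ell}(x)=l_{m\ell}(x)-\langle x_m,l_m(x)\rangle$. Differentiating $f$, and using (6) and $\sum_\ell z'_{m\ell}=0$, gives
$$\langle z',Jz\rangle_*=-\sum_{m,\ell}v_m\tilde l_{m\ell}(\bar x)\frac{z_{m\ell}z'_{m\ell}}{\omega_m\bar x_{m\ell}}-\langle z',\nabla^2\Phi(\bar x)z\rangle. \tag{7}$$
Thus $J$ is self-adjoint and $\|J\|_*\lesssim1$.

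ii) *An expanding direction.* Let $z_0=(e_{nk}-e_{nk'})\pm(e_{ui}-e_{uj})$, so that $1\lesssim|z_0|_*\lesssim1$. On these four coordinates, $|\tilde l(\bar x)|\le\sqrt{V_0/\sigma}+O(\beta)$. The diagonal blocks of $\nabla^2\Phi$ vanish. By (6) and Lemma 3, one choice of sign makes the Hessian term of (7) contribute at least $2\sigma/M^2-O(\beta)$. For small $V_0$ and $\beta$,
$$\langle z_0,Jz_0\rangle_*\ge\sigma_1:=\sigma/M^2 .$$

Put $\mu_0=\sigma_1/(2|z_0|_*^2)$. Since $J$ has at most $NK$ eigenvalues, some $\mu\in[\mu_0/2,\mu_0]$ is at distance $g\gtrsim1$ from all of them. Let $P_+$ and $P_-$ be the spectral projections above and below $\mu$. From
$$\sigma_1\le\mu|z_0|_*^2+\|J\|_*|P_+z_0|_*^2$$
we get $|P_+z_0|_*\gtrsim1$.

iii) *Noise.* Let $|p(\tau)-x|\le\beta$. Put $\psi_{m\ell}=(P_+z_0)_{m\ell}/(\omega_m\bar x_{m\ell})$. Then $|\psi|\lesssim1/\beta$ and $\langle\psi,z_0\rangle=|P_+z_0|_*^2\gtrsim1$. So one of $|\psi_{nk}-\psi_{nk'}|$ and $|\psi_{ui}-\psi_{uj}|$ is $\gtrsim1$. All four probabilities are at least $\sigma/2$, and hence $S_p(\psi)\gtrsim1$.

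Since $|\langle\psi,\nu\rangle|\le|z_0|_*|P_+\nu|_*$, part 3 of Lemma 1 gives $\mathbb E_\tau|P_+\nu|_*^2\gtrsim h^2$ once $h\le M^{-c}\beta^2$. Also $p_{m\ell}\le x_{m\ell}+\beta\lesssim\bar x_{m\ell}$, so part 2 gives $\mathbb E_\tau|\nu|_*^2\lesssim h^2$. We can therefore choose $\rho\le1$, with $\rho\gtrsim1$, such that
$$Q_0(z)=|P_+z|_*^2-\rho|P_-z|_*^2\qquad\text{satisfies}\qquad\mathbb E_\tau Q_0(\nu)\gtrsim h^2 .$$

iv) *Nonlinear terms.* The spectral gap gives $Q_0(z,Jz)\ge\mu Q_0(z)+g\rho|z|_*^2$. Let $p,p'$ lie within $\beta$ of $x$, and put $z=p-p'$. Then $|f(p)-f(p')-Jz|\lesssim\beta|z|$, so the $*$-norm of this error is $O(\sqrt\beta\,|z|_*)$.

Fix $\beta=M^{-c}$ so small that this norm is at most $g\rho|z|_*/2$. Finally take $Q=M^{-c}\beta Q_0$, scaled so that $|Q(z,z')|\le|z||z'|$. Then (3) and (4) hold for some $\kappa\le\beta$ with $\kappa\gtrsim1$. ∎

### F. Proof of Lemma 6

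Let $x=p(t)$ and $W=\lceil M^c\Lambda_TT^b\rceil$ with $c$ large. For late $T$, we have $W\le T$, and $WT^{-2\alpha}$ is smaller than any required inverse power of $M$. There are three cases.

i) *$q_a(x)\le r/2$ for a pure profile $a$ that is not a NE.* As long as $q_a\le r$, each difference $l_{nk}-l_{na_n}$ has the same sign as at $a$ and has absolute value at least $\Delta-2r=3\Delta/4$. Consequently
$$|f|\lesssim q_a\lesssim V. \tag{8}$$

Choose $n$ and $k$ with $l_{nk}(a)<l_{na_n}(a)$, and put $Y=y_{na_n}-y_{nk}$. Let $t'$ be the first time at which $q_a>r$, capped at $t+W$. Before $t'$ we have $p_{na_n}\ge7/8$, so in the notation of Appendix A,
$$\mathbb E_\tau\mathrm dY\ge\pi_n\tilde\eta\,(l_{na_n}-2\gamma-l_{nk})\gtrsim T^{-\alpha}.$$
Part 4 of Lemma 1 gives $-Y(t)\lesssim\Lambda_TT^{b-\alpha}$. Also $Y(t')\le0$, because $p_{na_n}(t')\ge1/2$. Optional stopping yields $\mathbb E_t(t'-t)\lesssim\Lambda_TT^b$.

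By Markov's inequality and the choice of $W$, we have $q_a(p(t'))>r$ with probability at least $3/4$. Using (8),
$$\frac r4\le\mathbb E_t\big[q_a(p(t'))-q_a(x)\big]\lesssim\mathbb E_t\sum_{t\le\tau<t'}h_\tau V+WT^{-2\alpha}.$$
The expected sum is therefore $\gtrsim1$.

ii) *$V(x)>V_0$.* Since $V$ changes by $O(h)$ per frame, it stays above $V_0/2$ for $\gtrsim T^\alpha$ frames. The sum is again $\gtrsim1$.

iii) *Otherwise.* Then $x$ is $\kappa$-repelling by Lemma 5. Let $t'$ be the exit time from the $\kappa$-ball, capped as in Lemma 4. We have $t'\le t+W$ and $\sum_{t\le\tau<t'}h_\tau\lesssim\log T$.

Decompose $p(t')-x$ into its drift and a martingale. Each drift term is $O(h\sqrt V+h^2)$ and each martingale increment is $O(h)$. Lemma 4 and the Cauchy–Schwarz inequality give
$$\frac1{\log T}\lesssim\mathbb E_t|p(t')-x|^2\lesssim\log T\cdot\mathbb E_t\sum_{t\le\tau<t'}h_\tau V+T^{-\alpha}\log^2T .$$
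The last term is negligible for late $T$. ∎

### G. Proof of Lemma 7

Write $q=q_a(p(\tau))$. While $q\le r$, every action $k\ne a_n$ costs at least $3\Delta/4$ more than $a_n$. By Lemma 1 there are $\lambda\le1\le L$, with $1/\lambda\lesssim1$ and $L\lesssim1$, such that
$$\mathbb E_\tau\mathrm dq\le-2\lambda hq+Lh^2,\qquad\mathbb E_\tau(\mathrm dq)^2\le Lh^2q,\qquad|\mathrm dq|\le Lh. \tag{9}$$

Put $\varepsilon=\lambda/(8L)$ and $U_\tau=e^{\varepsilon q/h_\tau}$. At late frames, $h_{\tau+1}\ge h_\tau/2$ and $h_{\tau+1}^{-1}-h_\tau^{-1}\le\lambda/2$. Using $e^u\le1+u+u^2$ for $|u|\le1$, we get
$$\mathbb E_\tau U_{\tau+1}\le U_\tau\exp(-\varepsilon\lambda q+\lambda h/4).$$
If $q\ge4Lh/\lambda$, the right side is at most $e^{-\lambda h/4}U_\tau$. Otherwise it is at most $e^{3/4}<3$.

Let $u_\tau$ be the expectation of $U_\tau$ restricted to the event that $q\le r$ throughout $[t,\tau)$. Iterating gives
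$$u_\tau\le\exp\Big(\frac{\varepsilon rt^\alpha}2-\frac\lambda4\sum_{j=t}^{\tau-1}h_j\Big)+3\tau .$$
The probability that $q$ first exceeds $r$ at frame $\tau$ is at most
$$u_\tau e^{-\varepsilon r\tau^\alpha}\le4\tau e^{-\varepsilon r\tau^\alpha/2}\le\tfrac12e^{-\Lambda_\tau}.$$

Since $\alpha<1$, we have $u_\tau\le4\tau$ for $\tau\ge(Mt)^c$. For these $\tau$, Markov's inequality bounds by $\frac12e^{-\Lambda_\tau}$ the probability that there was no earlier exit and $q>2h_\tau\Lambda_\tau/\varepsilon$. Finally, $\sum_\tau e^{-\Lambda_\tau}<\delta/4$. ∎

### H. Proof of Proposition 1

Let $T$ be the first late frame, and put $m=\lceil\log_2(4/\delta)\rceil$. Place $m$ consecutive blocks in $[T,2T]$, each consisting of $I=\lfloor T/(mW)\rfloor$ windows of length $W$.

Condition on the history before one block. Let $P$ be the probability that none of its windows starts in $\mathcal B$. Lemmas 6 and 2 give
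$$\frac{IP}{\log^2T}\lesssim\mathbb E\sum_{\rm block}h_\tau V\lesssim1+IWT^{-2\alpha}.$$
Hence $P\lesssim\Lambda_T^4(T^{b-1}+T^{b-2\alpha})$. By (2) and lateness, $P\le1/2$.

The process therefore enters $\mathcal B$ during $[T,2T]$ except with probability $2^{-m}\le\delta/4$. Apply Lemma 7 at the first such frame, and use Lemma 1 to return to the original process. The total failure probability is at most $\delta$, which proves (5) for a suitable $c$.

While $q_a\le r$, each $a_n$ is a best response, so client $n$ can gain at most $1-p_{na_n}\le q_a$ by deviating. Letting $\delta\to0$ gives almost sure convergence. The limit is strict by A2.

For the adversarial statement, enlarge $c$ so that $T_*\ge3T$. Lemmas 2–6 are used only in frames up to $3T$. In these frames the shift changes the mean of each update by $O(h/T_*)=O(h^2)$, which the existing error terms absorb. In Lemma 7, apply the computation of Appendix A with the shifted means. Their gaps remain at least $\Delta/2$, so (9) still holds. ∎

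### I. Proof of Proposition 2

We use the conditional Borel–Cantelli theorem [20]. For uniformly bounded, nonnegative, adapted variables, their sum and the sum of their conditional means almost surely diverge together, and the ratio then tends to one.

Almost surely $\vartheta_n/\tau\to\pi_n$, and all mean costs are at least $s^2$. Each update of $y_{na_n}$ is at least $\zeta_n\eta_nX_n/(1+M)$. On the event $p\to a$, it follows that $\liminf_Ty_{na_n}(T)/T^{1-\alpha}>0$.

Eventually $y_{nk}\ge y_{na_n}$. So $k$ is used infinitely often, which forces $\sum_\tau p_{nk}(\tau)=\infty$.

If $b=\alpha$, each use adds at most $M^3$ to $y_{nk}$. The number of uses up to $T$ is then eventually at least a positive multiple of $T^{1-\alpha}$, and so is $\sum_{\tau\le T}p_{nk}(\tau)$. This excludes $p_{nk}(\tau)=o(\tau^{-\alpha})$. ∎

### J. Proof of Corollary 1

The proof of Proposition 1 uses A4 only through (6), and A1 only for the constant sign of $D_{uij}$ in Lemma 3. With two players, $D_{uij}$ is a constant. This proves the first claim.

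For the second, fix a face of positive dimension of the strategy space. By Sard's theorem, adding almost any linear function to $\Phi$ makes all its critical points in the relative interior of that face nondegenerate. By Fubini's theorem, almost every $\Phi$ has this property on all faces and has no ties.

Suppose that the conclusion of Lemma 3 failed for such a $\Phi$ and every $\sigma>0$. A limit point of counterexamples as $\sigma\to0$ is a nonpure $x$ with $V(x)=0$, hence a critical point of its face. Its Hessian on that face is nonzero, so some second difference between actions in the support is nonzero. By continuity, this contradicts the choice of the counterexamples. Thus Lemma 3 holds for some $\sigma>0$, and we take $M\ge1/\sigma$. ∎

### K. Proof of Proposition 3

Since $\delta$ is arbitrary, it suffices to treat the regularized process. By Azuma's inequality, $\sum_{\tau\le T}\nu_\tau=o(T^{1-\alpha})$ almost surely. Part 1 of Lemma 1 then shows that any limit $x$ satisfies $f(x)=0$.

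The exit estimate in Appendix F, case i), does not use A4. Together with conditional Borel–Cantelli, it excludes pure limits that are not equilibria. It remains to exclude nonpure rest points $x$.

i) *Linear instability.* Let $J=Df(x)$. The subspace $\mathcal Z_x\subseteq\mathcal Z$ of vectors supported on the support of $x$ is $J$-invariant. On it,
$$(Jz)_n=-v_nH_n\sum_{u\ne n}D^{nu}z_u,\qquad H_n=H(x_n).$$
Here matrices are extended by zero to all VFNs. The matrix $D^{nu}$ is diagonal, and $D^{nu}_k\ge0$ is the increase in $l_{nk}$ when $u$ joins $k$. It is positive if $k\in\mathcal K_n$ and the clients $n,u$ are sometimes active together.

On $\mathcal Z_x$ we have $\operatorname{tr}J=0$ and
$$\operatorname{tr}J^2=\sum_{n\ne u}v_nv_u\sum_{j,k}H_n[j,k]\,H_u[k,j]\,D^{nu}_kD^{un}_j .$$
Every term is nonnegative, because $H_n$ and $H_u$ have nonnegative diagonal entries and nonpositive off-diagonal entries.

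Some client $n$ mixes two actions with equal expected costs. By A2, their cost difference is not almost surely constant under $x$. So some client $u$ that is sometimes active together with $n$ uses one of these actions, say $k$, with probability in $(0,1)$. The corresponding term with $j=k$ is positive. The eigenvalues on $\mathcal Z_x$ thus have zero sum and a positive sum of squares, so one of them has positive real part.

ii) *Repulsion.* Choose $\mu>0$ below this real part and different from the real part of every eigenvalue of $J$. Split $\mathcal Z$ at real part $\mu$, with spectral projections $P_\pm$. Lyapunov's theorem gives inner products on the two parts for which the quadratic form of $J-\mu$ is positive definite and negative definite, respectively. Put
$$Q_0(z)=|P_+z|_+^2-\rho|P_-z|_-^2 .$$
For every $\rho>0$, the form $Q_0(z,Jz)-\mu Q_0(z)$ is positive definite.

Since $P_+$ does not vanish on $\mathcal Z_x$, there is $\psi$ with $|\langle\psi,z\rangle|\le|P_+z|_+$ on $\mathcal Z$ and $S_x(\psi)>0$. Parts 2 and 3 of Lemma 1 then give (4) near $x$ for small $\rho$. After shrinking the neighborhood and rescaling $Q_0$, (3) holds too. So $x$ is $\kappa$-repelling for some $\kappa>0$, once $M$ is enlarged to cover these constants. The regularized process does not depend on $M$.

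iii) *Conclusion.* Apply Lemma 4 at the frames $t=2^j$. The resulting lower bounds on the exit probabilities have a divergent sum. By conditional Borel–Cantelli, $p$ almost surely does not remain forever within $\kappa/2$ of $x$. Countably many such open balls cover all nonpure rest points. ∎
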